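# A Sum-of-Squares Test for Pseudo-Stochastic Rational Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In probabilistic grammatical inference, the hypothesis returned by a learner may be a multiplicity automaton (MA) that gives negative weights to some words. Habrard, Denis and Esposito introduced *pseudo-stochastic rational languages* to describe such hypotheses. Their main theorem states that this class is decidable in polynomial time. We give a simpler proof, which needs neither a minimization algorithm nor a stability criterion for matrices. It rests on one short lemma: the least spectral radius of an MA computing a given series is the square root of the largest real pole of an explicit rational function. The test then amounts to reading the signs of the coefficients of one polynomial. We also derive the two negative results of the same paper from a single construction.

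## 1 Introduction

Probabilistic grammatical inference seeks to recover a distribution on words from a sample. Multiplicity automata are convenient models for this task because they can be handled by linear algebra. However, no algorithm can tell whether a given MA computes a distribution [3], and the learning algorithm DEES [4] may return automata that do not. Habrard, Denis and Esposito [8] therefore considered a larger class. A series is pseudo-stochastic if its total weight is 1 and if *some* MA computing it has spectral radius less than 1. Their main theorem [8, Proposition 1] is that this can be decided in polynomial time from *any* MA computing the series.

The known proof has three stages. It minimizes the automaton, shows that the minimal automaton inherits the bound on the spectral radius, and applies a stability criterion to its matrix. Concise treatments of each stage are now available. Kiefer [10] gives one for minimization. An eigenvector argument of Balle, Panangaden and Precup [1, Lemma 3.2], stated for nonnegative series, adapts to the second stage. The third can use the criteria of Routh–Hurwitz [7] or Stein [13], or those based on Kronecker products [6, 9].

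We show that the eigenvector argument is enough by itself, provided it is applied to the sums

$$\sum_{u,v\ \text{short}} r(u\Sigma^kv)^2 .$$

The squares serve two purposes. They prevent cancellation between the contexts $(u,v)$, so no basis has to be selected and minimization is not needed. They also put a dominant pole on the nonnegative real axis, so no complex root has to be located. The only algorithmic result we cite is that Gaussian elimination takes polynomial time.

The ingredients are known, and our contribution is their combination. Writing the powers of an eigenvalue in terms of the numbers $r(u\Sigma^kv)$ comes from [1]. Summing over short words with Kronecker products is used for parallel minimization by Kiefer, Marušić and Worrell [11]; see also [10, Proposition 5.2]. Pairing complex eigenvalues to obtain real ones is the idea behind the criteria of Fuller [6] and of Jury and Gutman [9].

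Section 2 fixes the notation. Section 3 proves the main theorem and then the two negative results. Section 4 gives examples and compares the proofs.

## 2 Definitions and notations

### 2.1 Rational series and multiplicity automata

Let $\Sigma$ be a finite nonempty alphabet and $\varepsilon$ the empty word. A *series* is a map $r:\Sigma^*\to\mathbb R$. For a finite set $L$ of words, put $r(L)=\sum_{w\in L}r(w)$. Put $r(u\Sigma^*)=\sum_{k\ge0}r(u\Sigma^k)$ when this sum converges. The series $\dot ur$ is defined by $\dot ur(w)=r(uw)$. A *stochastic language* is a nonnegative series of total weight 1.

An MA $A$ with $n$ states consists of a row vector $\iota$, real $n\times n$ matrices $M_x$ for $x\in\Sigma$, and a column vector $\tau$. It computes the series $r(w)=\iota M_w\tau$, where $M_{x_1\cdots x_k}=M_{x_1}\cdots M_{x_k}$. Such series are called *rational*. Let $M=\sum_xM_x$, and let $\rho(A)$ be the spectral radius of $M$. Then

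$$r(u\Sigma^kv)=\iota M_u\,M^k\,M_v\tau . \tag{1}$$

Let $W$ be the set of words of length less than $n$. We use the following standard fact.

$(\ast)$ *For any two words $u,v$, the sequence $(r(u\Sigma^kv))_{k\ge0}$ is a linear combination of the sequences of this form with $u,v\in W$.*

Indeed, the spaces $E_j=\operatorname{span}\{\iota M_u:|u|\le j\}$ satisfy $E_{j+1}=E_j+\sum_xE_jM_x$. They grow strictly until they become constant, so $E_{n-1}$ contains every $\iota M_u$. The same argument applies to the vectors $M_v\tau$, and $(\ast)$ follows from (1).

In complexity statements, the input MA has rational entries written in binary, and the alphabet is part of the input. Determinants over $\mathbb Q$ can be computed, and linear systems over $\mathbb Q$ solved, in polynomial time [5].

### 2.2 Two generating functions

Given $A$, define $\sigma_k=\sum_{u,v\in W}r(u\Sigma^kv)^2$ and, for large $|z|$,

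$$F(z)=\sum_{k\ge0}\frac{r(\Sigma^k)}{z^{k+1}},\qquad G(z)=\sum_{k\ge0}\frac{\sigma_k}{z^{k+1}}. \tag{2}$$

The Kronecker product satisfies $(X\otimes X)(Y\otimes Y)=XY\otimes XY$. Hence

$$S:=\sum_{u\in W}M_u\otimes M_u=\sum_{j=0}^{n-1}\Big(\sum_{x\in\Sigma}M_x\otimes M_x\Big)^j,$$

and squaring (1) gives $\sigma_k=(\iota\otimes\iota)S(M\otimes M)^kS(\tau\otimes\tau)$. Summing the geometric series, we obtain

$$F(z)=\iota(zI-M)^{-1}\tau,\qquad G(z)=(\iota\otimes\iota)\,S\,(zI-M\otimes M)^{-1}S\,(\tau\otimes\tau). \tag{3}$$

Thus $F$ and $G$ are rational functions, which we always take in lowest terms. Let $q$ be the monic denominator of $G$. Its roots are the poles of $G$.

## 3 Pseudo-stochastic rational languages

**Definition 1** ([8]). A rational series $r$ is *pseudo-stochastic* if it is computed by some MA $B$ with $\rho(B)<1$ and satisfies $r(\Sigma^*)=1$.

The quantifier over $B$ is removed by the following lemma.

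**Lemma 1.** *Let $A$ compute a series $r\neq0$.*

1. *If an MA $B$ computes $r$, then $F$ and $G$ have no pole in the region $|z|>\rho(B)^2\vee\rho(B)$, where $\vee$ denotes the maximum. More precisely, the expansion (2) holds for $F$ when $|z|>\rho(B)$, and for $G$ when $|z|>\rho(B)^2$.*
2. *There is an MA $R$ computing $r$ such that $\rho(R)^2$ is a pole of $G$.*

*Proof.* (1) Formula (1), applied to $B$, gives $r(u\Sigma^kv)=O(\theta^k)$ for all fixed $u,v$ and all $\theta>\rho(B)$. So the series (2) converge to holomorphic functions in the stated regions. They agree there with $F$ and $G$, since they do so for large $|z|$.

(2) We take for $R$ the classical residual automaton [2]. Let $V$ be the span of the series $\dot ur$, for $u\in\Sigma^*$. It is nonzero and stable under each map $f\mapsto\dot xf$. It has finite dimension, since it lies in the span of the $n$ series $w\mapsto(M_w\tau)_i$. In any basis of $V$, let $R$ have initial vector $r$, transitions $f\mapsto\dot xf$, and final form $f\mapsto f(\varepsilon)$. Reading $w$ leads from $r$ to $\dot wr$, so $R$ computes $r$.

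The sum $D$ of the transitions satisfies $(D^kf)(v)=f(\Sigma^kv)$. Let $\lambda$ be an eigenvalue of $D$ with $|\lambda|=\rho(R)$. Write a corresponding eigenvector as a finite sum $f=\sum_u\gamma_u\dot ur$ with complex coefficients, scaled so that $f(v)=1$ for some word $v$. Then, with $0^0=1$,

$$\lambda^k=(D^kf)(v)=\sum_u\gamma_u\,r(u\Sigma^kv)\qquad(k\ge0).$$

By $(\ast)$ and the Cauchy–Schwarz inequality, there is a constant $C>0$ such that $\rho(R)^{2k}\le C\sigma_k$ for all $k$. By part 1, applied to $R$, it follows that

$$C\,G(z)\ \ge\ \sum_{k\ge0}\frac{\rho(R)^{2k}}{z^{k+1}}=\frac1{z-\rho(R)^2}\qquad\text{for real }z>\rho(R)^2 .$$

Hence $\rho(R)^2$ is a pole of $G$. ∎

We can now prove the main theorem.

**Proposition 1.** *The series computed by $A$ is pseudo-stochastic if and only if $F(1)=1$ and all coefficients of the polynomial $q(1+t)$ are positive. This can be decided in polynomial time.*

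*Proof.* If $r=0$, both sides are false, so let $r\ne0$.

Suppose that $r$ is pseudo-stochastic, and let $B$ compute $r$ with $\rho(B)<1$. By Lemma 1(1), $F(1)=r(\Sigma^*)=1$, and all roots of $q$ have modulus less than 1. So the roots of $q(1+t)$ have negative real parts. This monic real polynomial is therefore a product of factors $t+\alpha$ and $t^2+\alpha t+\beta$ with $\alpha,\beta>0$, and its coefficients are positive. (This last step is Stodola's classical observation.)

Conversely, if the coefficients are positive, then $q$ has no root in $[1,\infty)$. Lemma 1(2) gives $\rho(R)<1$, and Lemma 1(1) then gives $r(\Sigma^*)=F(1)=1$.

It remains to compute the two fractions (3) in lowest terms. Let $\ell$ be the size of the input. After clearing a common denominator of $O(\ell)$ bits, the matrix $\sum_xM_x\otimes M_x$ has integer entries of $O(\ell)$ bits. Its first $n$ powers have entries of $O(n\ell)$ bits, so $S$ is computable in polynomial time.

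Each fraction has the form $\xi(zI-N)^{-1}\eta$, with $N$ of order $m\le n^2$. It equals $P_0/Q_0$, where

$$Q_0=\det(zI-N),\qquad P_0=Q_0-\det(zI-N-\eta\xi).$$

These polynomials are found by interpolation at $z=0,\dots,m$. The reduced form $P/Q$ is the solution of the linear system $PQ_0=QP_0$, with $Q$ monic of degree $e$ and $\deg P<e$, for the least $e\le m$ that admits a solution. All this takes polynomially many determinants and linear systems of polynomial size. Evaluating $F(1)$ and expanding $q(1+t)$ also take polynomial time. ∎

> **Algorithm 1.** *Input:* an MA $A$.
>
> 1. Compute the fractions $F$ and $G$ of (3) in lowest terms. Let $q$ be the monic denominator of $G$.
> 2. Accept if $F(1)$ is defined and equal to 1 and all coefficients of $q(1+t)$ are positive. Otherwise reject.

**Remarks.** The criterion holds for arbitrary real entries, and it is checked with polynomially many field operations and sign tests. The convention of [8] that all automata are trimmed changes nothing. Indeed, $R$ is trimmed, because the series $\dot ur$ span $V$ and the elements of a basis are nonzero series. Finally, Lemma 1 identifies the least spectral radius of an MA computing $r\ne0$: it is the square root of the largest real root of $q$.

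We turn to the two negative results of [8], which are independent of the above. They concern the function $p_r$ attached to a pseudo-stochastic series $r$ over an alphabet $\Gamma$ [8, Algorithm 2]. Write $t^+=\max(t,0)$, and grow a random word starting from $\varepsilon$. At the word $u$, give weight $r(u)^+$ to stopping and weight $r(ux\Gamma^*)^+$ to appending the letter $x$, and choose in proportion to these weights. Then $p_r(u)$ is the probability of stopping at $u$.

**Lemma 2.** *Let $s$ be computed by an MA $A$ over $\Sigma$ with $\rho(A)<1$, and let $\Gamma=\Sigma\cup\{c,d\}$, where $c,d$ are new letters. One can construct from $A$ two MA computing pseudo-stochastic series $r_c,r_d$ over $\Gamma$ such that $p_{r_c}$ and $p_{r_d}$ are stochastic languages and:*

1. *for $u\in\Sigma^*$, $p_{r_c}(uc)>0$ if and only if $s(u)>0$;*
2. *$p_{r_c}=p_{r_d}$ if and only if $s(u)\le0$ for all $u\in\Sigma^*$.*

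*Proof.* See the Annex. ∎

**Proposition 2** ([8, Proposition 2]). *For some pseudo-stochastic series $r$, the stochastic language $p_r$ is not rational.*

*Proof.* Take $\Sigma=\{a,b\}$ and

$$\iota=(1,1),\quad M_a=\tfrac14\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad M_b=\tfrac14\begin{pmatrix}1&-1\\0&1\end{pmatrix},\quad\tau=\begin{pmatrix}0\\1\end{pmatrix}.$$

This MA has spectral radius $1/2$, and its series satisfies $s(a^ib^j)=4^{-i-j}(1+i-j)$. By Lemma 2, $p_{r_c}(a^ib^jc)\ne0$ exactly when $j\le i$. So the matrix $[p_{r_c}(a^i\cdot b^jc)]_{0\le i,j<m}$ is triangular and has rank $m$, for every $m$. An MA with $n$ states computing $p_{r_c}$ would bound all these ranks by $n$. ∎

**Proposition 3** ([8, Proposition 3]). *Given MA computing pseudo-stochastic series $r$ and $r'$, it is undecidable whether $p_r=p_{r'}$.*

*Proof.* As in [8], we start from the following classical result [12]: given an MA with rational entries, it is undecidable whether its series is nonpositive on every word. Divide all transition matrices by $1+\sum_{i,j}|M[i,j]|$. This preserves the sign of every value and makes the spectral radius less than 1. Now apply Lemma 2(2). ∎

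## 4 Examples and comparison

In the following three examples $F(1)=1$, so the answer depends only on $G$.

**The fraction must be reduced.** Over $\Sigma=\{a\}$, take

$$\iota=(1,1),\qquad M_a=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad\tau=\begin{pmatrix}1\\0\end{pmatrix}.$$

Here $\rho(A)=2$, but $r$ equals 1 on $\varepsilon$ and 0 elsewhere. The large eigenvalue cancels in (3), leaving $G=1/z$. Thus $q(1+t)=1+t$, and the test accepts.

The two state series of this trimmed MA are linearly independent. So in [8, Lemma 1], which bounds the spectral radius of reduced representations, "reduced" must be understood as "having the fewest states".

**The contexts are needed.** Over $\{a,b\}$, a two-state MA computes $r(\varepsilon)=1$, $r(aw)=1$ and $r(bw)=-1$. Since $r(\Sigma^k)=0$ for $k\ge1$, the total weight converges to 1. However, $r(a\Sigma^k)=2^k$. We find $G=3/z+6/(z-4)$ and $q(1+t)=t^2-2t-3$, so the test rejects.

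**The squares are needed.** For the one-state MA with $r(a^k)=3(-2)^k$, we have $F=3/(z+2)$. Its shifted denominator $t+3$ has positive coefficients, although the total weight diverges. Squaring moves the pole to the positive axis: $G=9/(z-4)$ and $q(1+t)=t-3$, so the test rejects.

The table compares our proof of Proposition 1 with the proof of [8], updated with the later treatments of its stages.

| Task | Known route | This paper |
|---|---|---|
| Discard irrelevant eigenvalues | Compute forward and backward bases, conjugate twice, and prove minimality [10, Propositions 2.1 and 3.1–3.5, Theorem 3.6] | Put the fraction (3) in lowest terms |
| Compare all representations | Eigenvector argument on the minimal MA, as in [1] | Lemma 1, by the same kind of argument |
| Decide whether $\rho<1$ | A separate stability criterion [6, 7, 9, 13] | Factor a real polynomial into linear and quadratic terms |

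The automaton $R$ of Lemma 1 is in fact minimal, but we neither compute it nor use its minimality. The gain is in the proof. We claim no improvement in running time, since (3) involves matrices of order $n^2$.

## 5 Conclusion

Whether an MA computes a pseudo-stochastic series can be read from two rational functions of one variable, both given by closed formulas in its entries. One gives the total weight. The other has the square of the least spectral radius as its largest real pole, and polynomial-time decidability follows from a check of signs. The two negative results about $p_r$ also have a common source: the support of $p_r$ can record the words on which an arbitrary rational series is positive.

## 6 Annex

### 6.1 Proof of Lemma 2

For $u\in\Sigma^*$, let $g(u)=\frac12(2|\Sigma|)^{-|u|}$, so that $g(u\Sigma^*)=2g(u)$. For $y\in\{c,d\}$, define

$$r_y(u)=g(u)-s(u),\qquad r_y(uy)=s(u)\qquad(u\in\Sigma^*),$$

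and let $r_y$ vanish on all other words of $\Gamma^*$.

To compute $r_y$, take the disjoint union of the one-state MA for $g$ and a copy of $A$ with final vector $-\tau$. Add a state with initial weight 0, final weight 1 and no outgoing transition. It is entered from each state $i$ of $A$ by the letter $y$, with weight $\tau_i$. The sum of the transition matrices is block triangular with diagonal blocks $1/2$, $M$ and $0$, so its spectral radius is less than 1.

The terms in $s$ cancel in $r_y(u\Gamma^*)$, which therefore equals $2g(u)$ for $u\in\Sigma^*$. In particular $r_y(\Gamma^*)=1$, and $r_y$ is pseudo-stochastic.

At a word $u\in\Sigma^*$, the process defining $p_{r_y}$ gives weight

- $(g(u)-s(u))^+$ to stopping;
- $g(u)/|\Sigma|>0$ to each letter of $\Sigma$;
- $s(u)^+$ to the letter $y$, after which it must stop;
- $0$ to the other new letter.

Since $(g(u)-s(u))^++s(u)^+\ge g(u)$, a letter of $\Sigma$ is appended with probability at most $1/2$. So the process stops almost surely, and $p_{r_y}$ is a stochastic language.

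Every $u\in\Sigma^*$ is reached with positive probability, which proves (1). If $s\le0$ everywhere, no new letter is ever appended and the two processes coincide. If $s(u)>0$ for some $u$, then $p_{r_c}(uc)>0=p_{r_d}(uc)$. This proves (2). ∎
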